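# Finite-Time Freezing of the Rolling Maximin Newsvendor with Censored Sales Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A rolling maximin newsvendor orders the quantity with the best worst-case profit, given the stockout probabilities and the first $\ell\ge2$ sales moments observed at all of its earlier orders. Each order then becomes a new censoring level. We ask whether this policy learns the optimal quantity when the statistics are exact and the initial order exceeds the optimum. If the demand density is positive and has a nonzero derivative at the optimum, we prove that the policy stops moving after finitely many updates, for every $\ell$ and every tie-breaking rule. On an open dense set of smooth positive densities it stops at a suboptimal quantity. For uniform demand it stops after one update, except at two critical ratios. When the exact run has no ties and stops at a suboptimal quantity, the same happens with high probability under confidence intervals from large samples. The proofs rest on a sharp convex-order inequality for positive quadrature rules. In contrast, minimax regret with the same exact information has bounded cumulative loss.

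**Keywords:** Robust optimization, newsvendor, censored demand, incomplete learning, moment problems.

## 1 Introduction

The maximin model of Scarf (1958) is a rule for a single decision. A firm that applies it repeatedly also generates its own data, because each order determines where demand is censored. The paper *Data-Driven Distributionally Robust Newsvendor Models with Censored Demand* (henceforth DDCD) formulates a maximin model with several censoring levels, and its Section 4.2 re-solves that model as levels accumulate. It cautions that a low initial order hides the upper tail of demand. With a high initial order, its simulation shows orders that settle near the optimum. It proves no convergence result, and we ask whether one holds.

There is reason to expect convergence. At each past order the firm knows its marginal profit, so it knows whether that order was too high or too low. Every new order also narrows the interval containing the optimum. We show that the policy nevertheless stops, and typically at an order that its own data prove to be suboptimal.

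### 1.1 Contributions

Unless stated otherwise, the statistics are exact and the initial order exceeds the optimum.

1. **Finite Freezing**: If the density is positive and has a nonzero derivative at the optimum, the order is eventually constant, for any number $\ell\ge2$ of moments (Theorem 3). For $\ell=2$ we also cover nondegenerate modes, and hence normal, gamma and lognormal demand at every critical ratio.

2. **Uniform Demand**: The first update is the last, except at two critical ratios, and it is suboptimal for almost every critical ratio (Theorem 2).

3. **Genericity and a Remedy**:

   a) The final order is suboptimal on an open dense set of smooth positive densities. For tie-free runs, this failure survives small estimation errors (Theorem 4).

   b) Minimax regret over the same ambiguity sets has bounded cumulative loss (Proposition 1).

4. **Technical Contributions**: We find the shortest interval whose uniform distribution dominates, in convex order, every positive quadrature rule of degree $\ell$ on $[0,1]$ (Theorem 1). The sharp constant is exactly the one needed for Theorems 2 and 3.

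#### 1.1.1 Learning with Censored Demand.

Huh & Rusmevichientong (2009) and Huh et al. (2011) give policies that learn from censored sales, and Besbes & Muharremoglu (2013) quantify the cost of censoring. Hssaine & Sinclair (2024), Kumar & Mouchtaki (2026) and Chen et al. (2026) study decisions based on a given censored data set. Cristi et al. (2026) show that even all moments of an unbounded demand can fail to identify a good order. Those limits come from missing information. In our setting the information suffices, and the failure comes from the maximin criterion.

#### 1.1.2 Maximin Decisions and Incomplete Learning.

Myopic policies fail to learn in other models (Cooper et al., 2006; Keskin & Zeevi, 2018). That ambiguity aversion produces inertia at actions with known payoffs goes back to Dow & Werlang (1992). Battigalli et al. (2015, 2019) develop this idea into a theory of self-confirming behavior, and our Lemma 2 is an instance of it. Inertia alone does not settle our question. The optimum is also a rest point, and the inertia regions shrink as orders accumulate, so a run could avoid them forever. Theorem 2 shows that this can happen, and Theorem 3 rules it out under a local condition.

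#### 1.1.3 Moment Problems and Quadrature.

We use the classical theory of canonical representations (Karlin & Studden, 1966), whose differential properties are studied by Gilboa & Peled (2015). Brass & Schmeisser (1981) and Wąsowicz (2008) compare positive quadrature rules on functions that are convex of *high* order. Theorem 1 concerns ordinary convexity. It is closer to estimates of second Peano kernels (Brass & Petras, 2011) and of one-sided approximation of truncated powers (Motornyi & Motornaya, 2005). We have not found it in that literature. Its proof adapts two standard tools, an Abel–Plana contour integral and a Riccati estimate of Liouville–Green type.

## 2 Background and Baseline Model

Let $r>c>0$ be the unit revenue and cost, and let $\tau=1-c/r$. Under a demand distribution $G$ on $\mathbb R_+$, an order $q$ earns
$$\pi_G(q)=\mathbb E_G[r\min(d,q)-cq]=r\big(\tau q-\mathbb E_G(q-d)^+\big).$$
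Throughout, the true distribution $F$ has a density $f$, the equation $F(q)=\tau$ has a unique solution $q^*$, and the initial order satisfies $q_0>q^*$.

Fix $\ell\ge2$. The *statistics* at a censoring level $k$ are $\mathbb P(d<k)$ and $\mathbb E\min(d,k)^j$ for $j=1,\dots,\ell$. Let $\mathcal F_t$ be the set of distributions with the same statistics as $F$ at $q_0,\dots,q_t$. A *run* of the rolling maximin policy is any sequence with
$$q_{t+1}\in\arg\max_{q\ge0}\ \inf_{G\in\mathcal F_t}\pi_G(q).\tag{1}$$
A run *freezes* if it is eventually constant. DDCD uses $\ell=2$ and confidence intervals, which we restore in Section 4.

For measures on $[0,1]$, write $\nu\sim\mu$ if their moments of orders $0,\dots,\ell$ agree. The *index* of a measure counts two for each interior support point and one for each endpoint in the support. If $\mu\neq0$ has a density, the following facts hold (Karlin & Studden, 1966, Chapters II and XII).

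- The moment vector of $\mu$ is interior to the moment cone, and every $\nu\sim\mu$ has index at least $\ell+1$.
- Exactly two such measures, called *principal*, have index $\ell+1$. Exactly one of them has an atom at $0$.
- For continuous $g$, $\max_{\nu\sim\mu}\int g\,d\nu=\min\int p\,d\mu$, where $p\ge g$ ranges over polynomials of degree at most $\ell$. Both extrema are attained.

Let $U$ be Lebesgue measure on $[0,1]$. Its principal measures are the Gauss, Radau and Lobatto rules, and their endpoint atoms have mass
$$w=\frac1{\lfloor(\ell+2)^2/4\rfloor}.$$
We write $\sigma(z)=z(1-z)$.

## 3 The Rolling Policy with Exact Statistics

### 3.1 Reduction to One Cell

Call $0,q_0,\dots,q_t$ the *levels*. If $q^*$ is not a level, it lies between two consecutive levels $a<b$, and we call $[a,b]$ the *active cell*. Map this cell affinely onto $[0,1]$. Let $\mu$ be the image of the demand distribution on the cell, and let $\theta=\tau-F(a)$. Both may be multiplied by a common positive constant. Define
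$$\psi_\mu(x)=\max_{\nu\sim\mu}\int(x-z)^+d\nu(z),\qquad S_\mu(\theta)=\arg\max_{x\in[0,1]}\{\theta x-\psi_\mu(x)\}.$$
The function $\psi_\mu$ is convex in $x$, and jointly continuous in $x$ and the moments. The problem is invariant under the reflection $z\mapsto1-z$, $\theta\mapsto\mu[0,1]-\theta$.

**Lemma 1.** *If $q^*$ is a level, it is the unique solution of (1). Otherwise the solutions are $a+(b-a)x$ with $x\in S_\mu(\theta)$.*

### 3.2 Inertia at Past Orders

**Lemma 2.** *There are $W>0$ and $X\in(0,1/2]$, depending smoothly on the moments of $\mu$, with the following properties.*

1. *$S_\mu(\theta)=\{0\}$ for $\theta<W$, $S_\mu(W)=[0,X]$, and $S_\mu(\theta)\subset[X,1]$ for $\theta>W$.*
2. *For $\theta$ slightly above $W$, $S_\mu(\theta)$ is a single point $x(\theta)$. This point is a smooth function of $\theta$ and the moments up to $\theta=W$, where it equals $X$.*
3. *If $\theta=W$ and the policy picks $x>0$ with $\mu[0,x]<\theta$, it repeats that order forever.*

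*For $\mu=U$, we have $W=w$ and $X=w/(1-w)$.*

Let $\overline W$ be the corresponding quantity at the right endpoint. The policy can create a new level only if $W\le\theta\le\mu[0,1]-\overline W$. For $\ell=2$, the inequality $\theta<W$ is Scarf's condition for ordering zero, applied within the cell.

### 3.3 Uniform Demand

Let $Q_\nu$ be the quantile function of $\nu$, and put
$$L(\theta)=\min_{\nu\sim U}\int_0^\theta Q_\nu(u)\,du,\qquad M(\theta)=\theta-2L(\theta).$$

**Theorem 1.** *For every $\ell\ge2$ and $\theta\in[0,1]$,*
$$M(\theta)\le\frac{\theta(1-\theta)}{1-w},\tag{2}$$
*with equality at $\theta=w$ and $\theta=1-w$, and strict inequality between them. Consequently, if $J$ is the interval of length $1/(1-w)$ centered at $1/2$, then*
$$\int g\,d\nu\le\frac1{|J|}\int_Jg(z)\,dz\qquad\text{for all }\nu\sim U\text{ and all convex }g:\mathbb R\to\mathbb R.$$
*No shorter interval has this property.*

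The next result shows that this constant forces each new order into its own inertia region.

**Theorem 2.** *Let $f$ be constant on $[0,q_0]$, and let $\theta=q^*/q_0$.*

1. *If $\theta\notin\{w,1-w\}$, then $q_t=q_1$ for all $t\ge1$, and $|q_1-q^*|\le wq_0$.*
2. *For almost every $\theta$, $q_1\ne q^*$.*
3. *If $\theta\in\{w,1-w\}$, some run converges to $q^*$ and never freezes.*

More moments make the first update more accurate, but they do not produce a second one.

### 3.4 General Demand

**Theorem 3.** *Suppose that $f(q^*)>0$ and that one of the following holds:*

*(a) $f$ is differentiable at $q^*$ and $f'(q^*)\ne0$;*

*(b) $\ell=2$, $f$ is twice differentiable at $q^*$, $f'(q^*)=0$ and $f''(q^*)<0$.*

*Then every run freezes. In particular, either some $q_t$ equals $q^*$ exactly, or the cumulative expected loss grows linearly in time.*

No smoothness is needed away from $q^*$. By part 3 of Theorem 2, positivity and smoothness at $q^*$ would not suffice.

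The idea of the proof is as follows. In a run that never freezes, the cells shrink and demand becomes locally uniform. Theorem 1 then forces the run to approach the borderline run of Theorem 2, which alternates between the two ends of the cell. A sloping density makes one of those two steps impossible.

## 4 Confidence Intervals and Minimax Regret

### 4.1 Stability and Genericity of Failure.

The *interval policy* replaces each statistic in (1) by an interval, which may change between updates. Call $f$ *trapped* if its exact run is unique and freezes at some $q_\infty\ne q^*$.

**Theorem 4.** *In parts 1 and 2, let $f$ be trapped and positive on $(0,q_0)$, and fix $\delta>0$.*

1. *There is $\varepsilon>0$ such that, if all interval endpoints stay within $\varepsilon$ of the true statistics, the interval policy freezes within $\delta$ of $q_\infty$.*
2. *Suppose demands are i.i.d. and each update is followed by $n$ periods. Suppose the endpoints at a level with $N$ observations are within $C/\sqrt N$ of the sample means, for a constant $C$. Then, with probability $1-O(1/n)$, the interval policy freezes within $\delta$ of $q_\infty$.*
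3. *Fix $\ell$, $\tau$, $q_0$ and $m\ge1$. Among positive $f\in C^m[0,q_0]$ with $\tau<\int_0^{q_0}f<1$, the trapped densities are dense. Those for which every exact run freezes at a suboptimal order contain an open dense set.*

By Chebyshev's inequality, exact percentile bootstrap intervals at a fixed confidence level satisfy the condition in part 2. In that regime, sampling noise does not supply the missing exploration.

### 4.2 A Rolling Policy That Learns.

We now keep the sets $\mathcal F_t$ and use the minimax regret criterion, studied for the newsvendor by Perakis & Roels (2008).

**Proposition 1.** *If $q_{t+1}$ minimizes $R_t(q)=\sup_{G\in\mathcal F_t}\{\max_y\pi_G(y)-\pi_G(q)\}$ for every $t$, then*
$$\sum_{t\ge1}\big(\pi_F(q^*)-\pi_F(q_t)\big)\le rq_0 .$$
*In particular, $q_t\to q^*$.*

## 5 Numerical Illustration

We use the instance of DDCD with exact statistics: normal demand with mean 100 and standard deviation 20, $q_0=150$ and $\ell=2$. The negligible mass below zero is ignored. In the cases shown, the first update is Scarf's formula for demand conditioned on $[0,150]$, with critical ratio $\tau/F(150)$. The last two columns refer to the next cell $[q_1,150]$, normalized to unit mass.

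| $\tau$ | $q^*$ | $q_1$ | $\theta$ | $W$ |
|---|---|---|---|---|
| 0.05 | 67.10 | 59.43 | 0.03 | 0.17 |
| 0.50 | 100.00 | 99.77 | 0.01 | 0.34 |
| 0.75 | 113.49 | 111.22 | 0.13 | 0.37 |

In each row $\theta<W$, so the run freezes at $q_1$. DDCD simulates $\tau=0.5$. There Scarf's formula returns nearly the mean, which by symmetry is nearly optimal, so freezing is hard to distinguish from convergence.

## 6 Conclusion

Under a local condition on the density, the rolling maximin policy tries only finitely many orders, and generically it misses the optimum. Changing the criterion to regret removes the failure.

Three questions remain open. We give no bound on the number of updates for non-uniform demand. Theorem 3 covers critical points of the density only in case (b). Finally, Theorem 4 requires large blocks of data, and it does not describe the blocks of ten observations simulated in DDCD.

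## References

Battigalli, P., Cerreia-Vioglio, S., Maccheroni, F., & Marinacci, M. (2015). Self-confirming equilibrium and model uncertainty. *American Economic Review*, 105(2), 646–677.

Battigalli, P., Francetich, A., Lanzani, G., & Marinacci, M. (2019). Learning and self-confirming long-run biases. *Journal of Economic Theory*, 183, 740–785.

Besbes, O. & Muharremoglu, A. (2013). On implications of demand censoring in the newsvendor problem. *Management Science*, 59(6), 1407–1424.

Brass, H. & Petras, K. (2011). *Quadrature Theory*. American Mathematical Society.

Brass, H. & Schmeisser, G. (1981). Error estimates for interpolatory quadrature formulae. *Numerische Mathematik*, 37, 371–386.

Chen, J., Jin, S., & Qin, H. (2026). The data debt of stockouts: Partial identification and minimax-regret inventory control. arXiv:2611.19323.

Cooper, W. L., Homem-de-Mello, T., & Kleywegt, A. J. (2006). Models of the spiral-down effect in revenue management. *Operations Research*, 54(5), 968–987.

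Cristi, A., Russo, M., & Zhang, J. (2026). Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090.

DDCD. *Data-driven distributionally robust newsvendor models with censored demand*. Manuscript.

Dow, J. & Werlang, S. R. C. (1992). Uncertainty aversion, risk aversion, and the optimal choice of portfolio. *Econometrica*, 60(1), 197–204.

Gilboa, S. & Peled, R. (2015). A differential version of the Chebyshev–Markov–Stieltjes inequalities. *Journal of Approximation Theory*, 196, 13–54.

Hssaine, C. & Sinclair, S. R. (2024). The data-driven censored newsvendor problem. arXiv:2412.01763.

Huh, W. T., Levi, R., Rusmevichientong, P., & Orlin, J. B. (2011). Adaptive data-driven inventory control with censored demand based on Kaplan–Meier estimator. *Operations Research*, 59(4), 929–941.

Huh, W. T. & Rusmevichientong, P. (2009). A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research*, 34(1), 103–123.

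Karlin, S. & Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Keskin, N. B. & Zeevi, A. (2018). On incomplete learning and certainty-equivalence control. *Operations Research*, 66(4), 1136–1167.

Kumar, R. & Mouchtaki, O. (2026). What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.

Motornyi, V. P. & Motornaya, O. V. (2005). One-sided approximation of truncated powers by algebraic polynomials in the mean. *Proceedings of the Steklov Institute of Mathematics*, 248, 179–186.

Perakis, G. & Roels, G. (2008). Regret in the newsvendor model with partial information. *Operations Research*, 56(1), 188–203.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

Shaked, M. & Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

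Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wąsowicz, S. (2008). On some extremalities in the approximate integration. arXiv:0807.4133.

## Proof of the Main Results

**Proof of Lemma 1.** Taking differences, the statistics fix exactly the moments of orders $0,\dots,\ell$ on each interval $[a,b)$ between consecutive levels, and the remaining tail mass. The worst-case profit is at most $\pi_F$, with equality at every level. Since $\pi_F$ increases strictly before $q^*$ and decreases strictly after it, the maximizer is $q^*$ if that is a level. Otherwise every maximizer lies in the active cell.

For $q\in[a,b]$, the only undetermined part of $\mathbb E_G(q-d)^+$ is $\int_{[a,b)}(q-z)^+dG$. Allowing an atom at $b$ does not change its supremum. Indeed, we can move that atom slightly left and restore the moments by mixing with a small multiple of a measure on $[a,b)$, because the moment vector is interior. Rescaling gives the claim. $\square$

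**Proof of Lemma 2.** Let $\nu_0\sim\mu$ be the principal measure with an atom at $0$, and let $W$ be the mass of that atom. Let $P$ be the polynomial of degree $\ell$ with $P(0)=1$ that vanishes at the other atoms, doubly at interior ones. Then $P\ge0$ on $[0,1]$, and integrating against $\nu_0$ gives
$$W=\int P\,d\mu=\min\Big\{\int R\,d\mu:\ \deg R\le\ell,\ R\ge0\text{ on }[0,1],\ R(0)=1\Big\}.\tag{3}$$
Put $X=-1/P'(0)$. This is the reciprocal of the sum of the reciprocal zeros of $P$, so $X\le1/\ell$.

Now move the first atom to a point $y$ near $0$, and solve the $\ell+1$ moment equations for the weights and the other interior atoms. The Jacobian is nonsingular, because a polynomial of degree at most $\ell$ cannot have $\ell+1$ zeros. We obtain $\nu_y$, with mass $W(y)$ at $y$, depending smoothly on $y$ and the moments. Define $P_y$ as above, with $P_y(y)=1$, and put $X(y)=y-1/P_y'(y)$. Differentiating the moment equations gives $W'(y)=-W(y)P_y'(y)>0$.

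For $y\ge0$, the polynomial $(X(y)-y)P_y$ is tangent to $z\mapsto X(y)-z$ at $y$. It is nonnegative on $[0,1]$ and convex to the left of its smallest zero, which exceeds $X(y)$. It therefore majorizes $(X(y)-z)^+$, with equality on the support of $\nu_y$. Hence $\psi_\mu(x)\ge W(y)(x-y)$ for all $x$, with equality at $x=X(y)$.

Thus $X(y)\in S_\mu(W(y))$. By convexity, also $\psi_\mu(x)=Wx$ on $[0,X]$. Parts 1 and 2 follow because $S_\mu$ is monotone in $\theta$ and $X(y)$ is continuous.

For part 3, let $R$ and $W_1$ be the analogues of $P$ and $W$ for $\mu$ restricted to $[x,1]$. On $[0,x]$, $R$ decreases from $R(0)>1$ to $1$. By (3),
$$W\le\mu[0,x]+W_1/R(0)<\mu[0,x]+W_1 .$$
The new value of $\theta$ is $W-\mu[0,x]<W_1$, and part 1 applies.

Finally, $((1-z)P)'$ has degree $\ell$ and vanishes at the nonzero atoms of $\nu_0$. Therefore
$$\int\big((1-z)P\big)'d\mu=-W-W/X.\tag{4}$$
For $\mu=U$ the left side is $-1$, so $X=w/(1-w)$. $\square$

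The proof of Theorem 1 uses three lemmas. The first two reduce it to principal measures, and the third treats those measures.

**Lemma 3.** *Let $w<\theta<1-w$ and $x\in S_U(\theta)$, and let $\nu$ attain $L(\theta)$. Then $\nu[0,x)=\theta$, and $\nu$ has index $\ell+1$ or $\ell+2$. Some polynomial $p\ge(x-z)^+$ of degree at most $\ell$ has equality on the support of $\nu$. Moreover, $\theta x\ge2L(\theta)$.*

*Proof.* The minimax theorem gives $L(\theta)=\max_x\{\theta x-\psi_U(x)\}$, with $(x,\nu)$ a saddle point. Duality supplies $p$. By Lemma 2, $0<x<1$, so $p$ cannot touch the kink at $x$. Thus $x$ is not an atom, and since it is a $\theta$-quantile of $\nu$, we have $\nu[0,x)=\theta$.

An affine $p$ could touch on both sides of $x$ only at $0$ and $1$, which would give index $2$. So $p''\not\equiv0$. If the atoms on the two sides of $x$ have indices $n_1$ and $n_2$, Rolle's theorem gives $p''$ at least $n_1+n_2-4$ zeros. Hence $n_1+n_2\le\ell+2$.

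Finally,
$$0\le p(1)=\int_0^1(zp)'dz=\int(p+zp')\,d\nu=\theta x-2L(\theta)+\nu(\{1\})p'(1).$$
The last term is nonpositive, because $p$ is minimal at $1$ whenever $1$ is an atom. $\square$

**Lemma 4.** *In Lemma 3, suppose $\nu$ has index $\ell+2$. Varying its weights and interior atoms subject to $\nu\sim U$ gives a smooth curve. Along it, the first moment $K$ of the atoms left of $x$ is a smooth function of their total mass, and*
$$K'(\theta)=x,\qquad K''(\theta)\le\sigma(x)/M(\theta).$$

*Proof.* There are $\ell+2$ unknowns and $\ell+1$ equations of full rank, so we obtain a curve $\nu_s$. Denote its atoms by $z_i$, its weights by $\lambda_i$, and derivatives at $s=0$ by dots. Let $\omega\ge0$ be the polynomial of degree $\ell+2$ that vanishes at the atoms, doubly at interior ones. Put $\omega_i=\omega/(z-z_i)^2$ for interior atoms.

The functional $\dot\nu$ annihilates polynomials of degree at most $\ell$. By Hermite interpolation it does not annihilate degree $\ell+1$. It therefore takes a common nonzero value on the polynomials $\omega/(z-z_i)$, which we normalize to $1$. This gives
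$$\lambda_i\dot z_i\,\omega_i(z_i)=1\ \text{ at interior atoms},\qquad\dot\lambda_i\,\omega'(z_i)=1\ \text{ at endpoint atoms}.$$

Define
$$A(y)=\int\frac{\partial}{\partial z}\Big(\sigma(z)\frac{\omega(z)-\omega(y)}{z-y}\Big)\,d(\nu-U)(z).$$
Only the top two coefficients of the integrand matter, so $A$ is affine. Direct evaluation gives $A(z_i)=\lambda_i\sigma(z_i)\omega_i(z_i)$ at interior atoms, and
$$A(0)=\omega(0)+\nu(\{0\})\omega'(0)>0,\qquad A(1)=\omega(1)-\nu(\{1\})\omega'(1)>0.$$
Hence $\dot z_i=v(z_i)$ at every atom, where $v=\sigma/A$. This function is concave on $[0,1]$, since $v''=-2A(0)A(1)/A^3$.

Let $e=p-(x-z)^+\ge0$. Put $m_i=\lambda_ip''(z_i)\dot z_i$ at interior atoms and $m_i=\dot\lambda_ie'(z_i)$ at endpoint atoms. All $m_i$ are nonnegative, because each atom minimizes $e$. Let $\theta(s)$ be the mass left of $x$. Since $\int e\,d\nu_s=\text{const}+K-x\theta(s)$, differentiating once and twice gives
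$$\dot K=x\dot\theta,\qquad\ddot K-x\ddot\theta=\sum m_iv(z_i).$$
The integrals of $p'$ and $zp'$ are constant along the curve. Differentiating $\int e'\,d\nu_s$ and $\int ze'\,d\nu_s$ therefore gives
$$\sum m_i=\dot\theta,\qquad\sum m_iz_i=\dot K=x\dot\theta.$$
Finally,
$$0=\int_0^1(\sigma p')'dz=\int(\sigma p''+\sigma'p')\,d\nu=\sum m_iA(z_i)-M(\theta).$$
Thus $A(x)\dot\theta=M(\theta)$. This is positive, because $L(\theta)\le\theta^2/2$. Jensen's inequality now yields
$$K''(\theta)=\dot\theta^{-2}\sum m_iv(z_i)\le v(x)/\dot\theta=\sigma(x)/M(\theta).\qquad\square$$

**Lemma 5.** *Let $\nu\sim U$ be principal, and cut it between two consecutive interior atoms. Let $\theta$ and $K$ be the mass and first moment to the left of the cut, and put $M=\theta-2K$. Then $M/\sigma(\theta)<1/(1-w)$.*

*Proof.* For $\ell=2$ there is no such cut. For $3\le\ell\le5$, the cuts are the following, up to reflection.

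| $\ell$ | Rule | $M/\sigma(\theta)$ | $1/(1-w)$ |
|---|---|---|---|
| 3 | Gauss, 2 atoms | $2/\sqrt3<1.155$ | $6/5$ |
| 4 | Radau, 3 atoms | $36(1+\sqrt6)/(100+5\sqrt6)<1.107$ | $9/8$ |
| 5 | Gauss, 3 atoms | $(18/13)\sqrt{3/5}<1.073$ | $12/11$ |
| 5 | Lobatto, 4 atoms | $(1+\sqrt5)/3<1.079$ | $12/11$ |

Now let $\ell\ge6$ and $\rho=(\ell+2)/2\ge4$. Note that $w\ge\rho^{-2}$.

*Step 1: A differential equation.* Let $\alpha,\beta\in\{0,1\}$ indicate atoms at $0$ and $1$. The $n$ interior atoms are the zeros of the Jacobi polynomial $P_n^{(\alpha,\beta)}(1-2z)$, and $2n+\alpha+\beta=\ell+1$. Let $\omega$ be a positive multiple of $z^\alpha(1-z)^\beta P_n^{(\alpha,\beta)}(1-2z)^2$. Put
$$\Phi(z)=\int\frac{d(\nu-U)(y)}{z-y}=O(z^{-\ell-2}),\qquad-\Phi'(z)=\sum\frac{\lambda_i}{(z-z_i)^2}+\frac1{\sigma(z)}.$$
Then $\sigma\omega\Phi'$ is a bounded polynomial, so we may normalize $\omega$ by $\Phi'=-1/(\sigma\omega)$.

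Substitute $z=\sin^2(\phi/2)$, which maps the upper half-plane into $\mathbb C\setminus[0,1]$. Let $u$ be the analytic function with $u^2=\sqrt\sigma\,\omega$ that is real on $(0,\pi)$. Then $d\Phi/d\phi=-u^{-2}$, and by Szegő (1975, (4.24.2)),
$$u''+(\rho^2+V)u=0,\qquad V=\frac{1/4-\alpha^2}{4z}+\frac{1/4-\beta^2}{4(1-z)}.$$
By reduction of order, $v_+=u\Phi$ and $v_-=u(\Phi-2\pi i)$ solve the same equation. They are complex conjugates on $(0,\pi)$, where $\operatorname{Im}\Phi=\pi$. Put
$$g_\pm=\mp i\,v_\pm'/v_\pm,\qquad g=(g_++g_-)/2,\qquad\text{so that}\quad\Big(\log\frac{\Phi}{\Phi-2\pi i}\Big)'=2ig.$$
Near $\operatorname{Im}\phi=+\infty$, $v_+$ equals $e^{i\rho\phi}$ times a nonvanishing analytic function of $e^{i\phi}$. Hence $g_+\to\rho$ there.

Follow $g_+$ downward, or $g_-$ upward, along a line at angle $\chi$ to the vertical. With respect to arc length, $\Delta=g_\pm-\rho$ satisfies $\Delta'=-e^{i\chi}(2\rho\Delta+\Delta^2-V)$. The bound $|\Delta|\le\epsilon\rho$ is therefore preserved whenever
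$$|V|<(2\epsilon\cos\chi-\epsilon^2)\rho^2.\tag{5}$$

*Step 2: Locating the cut.* Between the two atoms, $\operatorname{Re}\Phi$ decreases from $+\infty$ to $-\infty$. Let $\phi_0$ be the point where $\Phi=\pi i$. By reflection, assume $\phi_0\le\pi/2$. Let $\phi_1<\phi_0$ be the first positive zero of $u$.

On $(0,\pi/2]$ we have $V\le(1/4-\alpha^2)/\phi^2+0.15$, and $\rho^2+0.15<(1.005\rho)^2$. Apply Sturm comparison with $\sqrt\phi\,J_\alpha(1.005\rho\phi)$. The first zeros of $J_0$ and $J_1$ exceed $2.4048$ and $3.8317$. Hence $\rho\phi_1\ge2.392$ if $\alpha=0$, and $\rho\phi_1\ge3.812$ if $\alpha=1$.

Write $\phi=s+it$. Then $|z|=\sin^2(s/2)+\sinh^2(t/2)$ and $|1-z|=\cos^2(s/2)+\sinh^2(t/2)$. For $\lambda/\rho\le s\le\pi/2$, it follows that
$$|V|/\rho^2\le B_\alpha(\lambda):=\frac{|1/4-\alpha^2|}{64\sin^2(\lambda/8)}+\frac3{128}.$$
Both $B_0(2.392)$ and $B_1(3.812)$ are below $0.08$. Applying (5) on vertical lines with $\epsilon=0.041$ gives $0<g\le1.041\rho$ on $[\phi_1,\phi_0]$.

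The ratio $\Phi/(\Phi-2\pi i)$ equals $1$ at $\phi_1$ and $-1$ at $\phi_0$. Thus $\rho(\phi_0-\phi_1)\ge\pi/2.082$, and
$$\rho\phi_0\ge3.9\ \ (\alpha=0),\qquad\rho\phi_0\ge5.32\ \ (\alpha=1).$$
Both $B_0(3.9)$ and $B_1(5.32)$ are below $0.0543$.

Consider the sector $|s-\phi_0|\le t/10$. There, by Cauchy–Schwarz,
$$\sin(\phi_0/2)\le|\sin(s/2)|+\tfrac1{10}\sinh(t/2)\le\sqrt{1.01|z|},$$
and likewise $\cos(\phi_0/2)\le\sqrt{1.01|1-z|}$. So $|V|<0.055\rho^2$, and (5) holds with $\epsilon=0.03$ and $\cos\chi\ge0.995$. Follow $g_+$ down vertical lines. Then follow $g_-$ up rays from $\phi_0$, where $g_-=\overline{g_+}$. We obtain $|g-\rho|\le0.03\rho$ throughout the sector.

*Step 3: An integral representation.* Solve $d\phi/dy=i/g$ with $\phi(0)=\phi_0$, for $y\ge0$. Since $|\arg g|\le\arcsin0.03$, the curve stays in the sector and $t\to\infty$. With $\kappa=0.97\rho$ and $h=y/\kappa$,
$$0\le t\le h,\qquad|s-\phi_0|\le0.03h.\tag{6}$$
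Along the curve, $\Phi/(\Phi-2\pi i)=-e^{-2y}$, that is, $\Phi=\pi i(1-\tanh y)$.

Let $Z=z(\phi(y))$ and $z_*=z(\phi_0)$. Let $\mathbb E$ denote integration against the probability density $\operatorname{sech}^2y$ on $(0,\infty)$. For a real polynomial $H$ of degree at most $2$,
$$H(0)+\sum_{z_i<z_*}\lambda_iH'(z_i)=\frac{-1}{2\pi i}\int_{z_*-i\infty}^{z_*+i\infty}H\Phi'\,dz=\mathbb E\operatorname{Re}H(Z).$$
The first equality is the residue theorem. For the second, deform the upper half of the line to the curve and the lower half to its conjugate. This is allowed because $H\Phi'=O(z^{-2})$ has a single-valued primitive off $[0,1]$.

Taking $H=z$ and $H=\sigma$, and using concavity of $\sigma$, we get
$$\theta=\mathbb E\operatorname{Re}Z,\qquad M=\mathbb E\sigma(\operatorname{Re}Z)+\mathbb E(\operatorname{Im}Z)^2\le\sigma(\theta)+\mathbb E(\operatorname{Im}Z)^2.$$
It suffices to prove $\rho^2\,\mathbb E(\operatorname{Im}Z)^2<M$. We have $2\operatorname{Im}Z=\sin s\sinh t$ and $4\operatorname{Re}\sigma(Z)=\sin^2s+(2\sin^2s-1)\sinh^2t$. The required inequality is therefore
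$$\mathbb E\big[\big((\rho^2-2)\sin^2s+1\big)\sinh^2t\big]<\mathbb E\sin^2s.\tag{7}$$

*Step 4: Proof of (7).* Termwise integration gives $\mathbb E\sinh^2h=\sum_{j\ge1}e_j\kappa^{-2j}$, where $e_j=\sum_{m\ge1}(-1)^{m-1}m^{-2j}<1$ and $e_1=\pi^2/12$. For the fourth power we use $\operatorname{sech}^2y\le4e^{-2y}$. These give
$$\mathbb E\sinh^2h\le\frac{0.823}{\kappa^2-1.22},\qquad\mathbb E\sinh^4h\le\frac3{(\kappa^2-1)(\kappa^2-4)}\le\frac5{\rho^4}.$$
Since $3.9/\rho\le\phi_0\le\pi/2$, we also have $\rho\sin\phi_0>3.3$ and $\sin^{-2}\phi_0\le\phi_0^{-2}+0.6\le0.066\rho^2+0.6$.

The function $\sqrt{(\rho^2-2)\sin^2s+1}$ is $\rho$-Lipschitz in $s$. By (6), $h\le\sinh h$ and Minkowski's inequality, the square root of the left side of (7) is at most
$$\sin\phi_0\sqrt{0.823\,\frac{1.066\rho^2-1.4}{0.9409\rho^2-1.22}}+\frac{0.03\sqrt5}{\rho}<(0.966+0.021)\sin\phi_0.$$
Here the fraction under the root is at most $1.066/0.9409$. Since $\mathbb Ey=\ln2$, the square root of the right side of (7) is at least
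$$\mathbb E\sin s\ge\sin\phi_0-0.03(\ln2)/\kappa>0.993\sin\phi_0.$$
This proves (7). $\square$

**Proof of Theorem 1.** We have $L=0$ on $[0,w]$, and $M(\theta)=M(1-\theta)$ by reflection. So (2) holds outside $(w,1-w)$, with equality at $w$ and $1-w$.

Suppose strict inequality fails somewhere inside. Then the continuous function $M/\sigma$ attains its maximum $\gamma\ge1/(1-w)$ over $[w,1-w]$ at an interior point $\theta$. Take $x$ and $\nu$ as in Lemma 3.

**Case I: $\nu$ is principal.** Endpoint atoms have mass $w$, and $w<\theta<1-w$. So there is an interior atom on each side of $x$, which contradicts Lemma 5.

**Case II: $\nu$ has index $\ell+2$.** The function $K$ of Lemma 4 satisfies $K\ge L$, with equality at $\theta$. Hence $\vartheta-2K(\vartheta)-\gamma\sigma(\vartheta)$ has a local maximum at $\vartheta=\theta$. This gives $1-2x=\gamma(1-2\theta)$ and $K''(\theta)\ge\gamma>1$. The first relation implies $\sigma(x)\le\sigma(\theta)$. Lemma 4 then gives $K''(\theta)\le1/\gamma<1$, a contradiction.

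For the last assertions, the uniform distribution on a centered interval $J$ has integrated quantile function $(\theta-|J|\sigma(\theta))/2$. Among distributions with equal means, convex order is the reverse order of integrated quantile functions (Shaked & Shanthikumar, 2007, Theorem 3.A.5). So (2) gives the domination, and equality at $\theta=w$ gives minimality. $\square$

**Proof of Theorem 2.** For $\theta<w$ or $\theta>1-w$, part 1 follows from Lemma 2. Let $w<\theta<1-w$ and $x\in S_U(\theta)$. Lemma 3 and Theorem 1 give $\theta x\ge2L(\theta)>\theta-\sigma(\theta)/(1-w)$. Together with the reflected inequality, this yields
$$(1-w)x<\theta<w+(1-w)x.\tag{8}$$
In particular $|x-\theta|<w$. If $x<\theta$, the relative position of $q^*$ in the new cell is $(\theta-x)/(1-x)<w$. If $x>\theta$, it is $\theta/x>1-w$. In both cases Lemma 2 returns the same order, and if $x=\theta$ Lemma 1 does. This proves part 1.

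For part 2, $L$ is convex with subdifferential $S_U$. At almost every point where $L'(\theta)=\theta$, we have $L''(\theta)=1$. On the other hand, for all but finitely many $\theta\in(w,1-w)$, the measure in Lemma 3 has index $\ell+2$. Also $L(\theta)<\theta^2/2$, since $U$ has infinite index and so does not attain $L(\theta)$. At such a point with $L'(\theta)=\theta$, Lemma 4 gives $L''\le K''\le\sigma(\theta)/M(\theta)<1$. So the set where $q_1=q^*$ is null.

For part 3, choose $x=w/(1-w)$ when $\theta=w$. The new position is $1-w$. Make the reflected choice next, and repeat. $\square$

**Proof of Theorem 3.** By Lemmas 1 and 2, at most one level solves (1) at any time. So a run with finitely many values freezes. Suppose a run has infinitely many values. After deleting repetitions, every order lies in the interior of the active cell and differs from $q^*$. Let $h_t$ be the length of the active cell, and let $z_t$ and $x_t$ be the relative positions of $q^*$ and $q_{t+1}$ in it. Attach the subscript $t$ to the quantities of Lemma 2.

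*Step 1: The cells shrink to $q^*$.* By parts 1 and 3 of Lemma 2, either $x_t\ge X_t$ or $\mu_t[0,x_t]\ge W_t$. Hence, if $\mu_t$ converges weakly to a nonzero measure with a density, then $x_t$ stays away from $0$. By reflection it also stays away from $1$.

If $h_t\not\to0$, the nested cells give such a limit. Each update then shortens the cell by a fixed fraction, a contradiction. So $h_t\to0$. Normalize $\mu_t$ to have density $f_t(z)=f(q^*+h_t(z-z_t))/f(q^*)$. Then $f_t\to1$ uniformly and $\theta_t-z_t\to0$.

*Step 2: The run approaches the borderline run.* Let $(\theta,x)$ be a limit point of $(z_t,x_t)$. Then $\theta\in[w,1-w]$, $x\in S_U(\theta)$ and $0<x<1$. The next position is $(z_t-x_t)/(1-x_t)$ or $z_t/x_t$, and its limit points must also lie in $[w,1-w]$. This excludes $x=\theta$, and by (8) it excludes $w<\theta<1-w$.

If $\theta=w$, then $0<x\le X=w/(1-w)$. The next position lies in $[w,1-w]$ only if $x=X$, and it then equals $1-w$. By symmetry, the only limit points are $(w,X)$ and $(1-w,1-X)$, and each is followed by the other. So both occur.

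In case (a), reflect if necessary so that $f'(q^*)>0$. Pass to a subsequence with $(z_t,x_t)\to(w,X)$. Uniformly on $[0,1]$,
$$f_t=1+\epsilon_t\eta+o(\epsilon_t),\qquad0<\epsilon_t\to0,$$
where $\eta(z)=z-w$ in case (a) and $\eta(z)=-(z-1/4)^2$ in case (b).

*Step 3: A necessary condition for another move.* The next cell is $[0,x_t]$. Let $H_t(x)=\mu_t[0,x]-\overline W(\mu_t|_{[0,x]})$. The run can continue only if $\theta_t\le H_t(x_t)$.

Now $H_t(x)$ is a smooth function of $x$ and the integrals $\int_0^xz^jf_t\,dz$, and it equals $(1-w)x$ when $f_t=1$. For large $t$ it is therefore Lipschitz near $X$, with $0<H_t'<1$ almost everywhere.

Next apply Lemma 4 to the measures $\nu_y$ from the proof of Lemma 2, with $\mu=U$, and let $y\downarrow0$. Along this curve $K=L$, so
$$x'(w)\le\frac{\sigma(X)}{w}=\frac{1-2w}{(1-w)^2}<1.$$
By part 2 of Lemma 2, for large $t$ we have $0\le x_t-X_t\le\theta_t-W_t$ whenever $\theta_t>W_t$. If instead $\theta_t=W_t$, then $x_t\le X_t$. In both cases,
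$$0\le H_t(x_t)-\theta_t\le H_t(X_t)-W_t.\tag{9}$$

*Step 4: The condition fails.* The right side of (9) is a Lipschitz function of $f_t$ in the uniform norm. We may therefore compute it, up to $o(\epsilon_t)$, for the density $1+\epsilon\eta$ with $\epsilon=\epsilon_t$. Let $P$ be the polynomial in (3) for $U$, and let all integrals be over $[0,1]$. Applying (3) and its reflection, and integrating (4) by parts, we obtain up to $O(\epsilon^2)$
$$W_t=w+\epsilon\int P\eta,\qquad\frac{W_t}{X_t}=1-W_t+\epsilon\eta(0)+\epsilon\int(1-z)P\eta',$$
$$\frac{H_t(X_t)}{X_t}=1-w+\epsilon\int\eta(Xz)\big(1-P(1-z)\big)\,dz.$$
Hence $H_t(X_t)-W_t=\epsilon_tX\Lambda(\eta)+o(\epsilon_t)$, where
$$\Lambda(\eta)=\int\eta(Xz)\big(1-P(1-z)\big)\,dz+\int P\eta-\eta(0)-\int(1-z)P\eta'.$$
Since $\int P=w$, we have $\Lambda(1)=0$.

The polynomial $(\sigma P)'+(\ell+2)zP$ has degree at most $\ell$, equals $1$ at $0$, and vanishes at the other atoms of $\nu_0$. Its integral is therefore $w$, which gives $\int zP=w/(\ell+2)$. Substituting,
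$$\Lambda(z)=X\Big(\frac{2-w}{\ell+2}-\frac12\Big)<0.$$
This contradicts (9) in case (a).

In case (b), $P=(1-3z/2)^2$ and $X=1/3$. Then $\Lambda(z)=-1/48$ and $\Lambda(z^2)=-1/180$, so $\Lambda(\eta)=-7/1440<0$. This again contradicts (9).

Every run therefore freezes. If its final order differs from $q^*$, each later period loses the same positive amount. $\square$

**Proof of Theorem 4.** *Part 1.* Let $T$ be the first update at which the exact run returns to an existing level. Before that update, all cells have interior moment vectors. Hence all nearby vectors of statistics are feasible. The worst-case profit on $[0,q_0]$ is jointly continuous in the order, the levels and the statistics, and it decreases beyond $q_0$.

The interval objective is the minimum of this function over a small box of statistics. The exact maximizers are unique, so by induction the first $T-1$ interval orders approach the exact ones as $\varepsilon\to0$.

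At update $T$, the exact order is an endpoint of the active cell, say the left one. Uniqueness gives $0<\theta<W$. These strict inequalities persist for nearby levels and statistics. Thus the corresponding level is the unique maximizer for every vector in the box, and so also for the minimum over the box. No new level is created, and the same argument applies at every later update.

*Part 2.* Part 1 uses only the intervals at the first $T$ orders. Conditionally on the choice of a level, the successive sales observed there are i.i.d. and bounded by $q_0$. By the Hájek–Rényi maximal inequality, a sample mean deviates by more than $\varepsilon/2$ at some $N\ge n$ with probability $O(1/n)$. Take $C/\sqrt n<\varepsilon/2$ and apply a union bound.

*Part 3.* After a small perturbation we may assume $f'(q^*)\ne0$, which is an open condition in $C^1$. The set $S_\mu(\theta)$ is a single point for all but countably many $\theta$. Multiplying $f$ by a suitable constant near $1$ therefore makes $q_1$ unique.

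Suppose $q_1,\dots,q_t$ are unique and $q_t$ splits the cell $[a,b]$. Let $I$ be a subcell containing $q^*$. Choose a smooth $g$ supported in $(a,b)$ whose moments of orders $0,\dots,\ell$ vanish on $[a,b]$ and equal those of $f$ on $I$.

Replacing $f$ by $f+\epsilon g$ preserves the statistics at all earlier levels, and hence preserves $q_1,\dots,q_t$. It also preserves the moments on $I$ after normalization to unit mass, while changing the normalized $\theta$ strictly monotonically. So an arbitrarily small $\epsilon>0$ makes $F(q_t)\ne\tau$ and makes $q_{t+1}$ unique.

Continue while new levels appear, with perturbations whose $C^m$ norms have an arbitrarily small sum. The resulting density has a unique run that never visits $q^*$, and it still satisfies $f'(q^*)\neq0$. By Theorem 3 it is trapped. Finally, apply part 1 to the exact statistics of nearby densities. Since $q^*$ depends continuously on $f$, every run freezes at a suboptimal order throughout a neighborhood of a trapped density. $\square$

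**Proof of Proposition 1.** If $q^*$ is a level, it is optimal for every $G\in\mathcal F_t$, and there is no further loss. Otherwise, all $\pi_G$ increase before the active cell $[a,b]$ and decrease after it, with slopes bounded away from zero. So their maximizers and $q=q_{t+1}$ lie in $[a,b]$. Each $\pi_G$ is concave and $r$-Lipschitz.

Suppose $R_t(q)>r(q-a)$. Then $q<b$. Take $\epsilon>0$ small. If $G$ has a maximizer at most $q+\epsilon$, its regret at $q+\epsilon$ is at most $r(q+\epsilon-a)<R_t(q)$. Otherwise, concavity bounds that regret by $(1-\epsilon/(b-a))R_t(q)$. This contradicts the minimality of $q$.

By symmetry, $R_t(q)\le r\min(q-a,b-q)$. Since $F\in\mathcal F_t$, the true loss is at most $r$ times the decrease in the length of the active cell. Summing over $t$ gives the bound. Convergence follows because $q^*$ is the unique maximizer of the continuous function $\pi_F$. $\square$
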